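# The Computational Price of Minimax Time Series Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time series game of Koolen, Malek, Bartlett and Abbasi-Yadkori. A learner forecasts $T$ vectors in $\mathbb R^d$ under square loss, competes with a quadratically penalized comparator sequence, and knows one norm constraint on the data per round. When the penalty and the constraints satisfy a compatibility condition, the minimax strategy is an efficiently computable linear filter. We ask how close to minimax an efficient learner can come in general. A linear filter obtained by semidefinite programming is always within a factor $O(1+(\log T)/d)$. Our main result is that no efficient learner, linear or not, has a substantially better guarantee. If satisfiability requires circuits of size $2^{n^{\Omega(1)}}$, this factor is optimal up to a constant for all $d\ge\log\log T\cdot\log\log\log T$, and up to $O(\log\log T)$ in every dimension. In particular, constant-factor minimax prediction is tractable if and only if $d=\Omega(\log T)$. The lower bound already holds for the usual penalty on squared increments.

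## 1 Introduction

A minimax strategy gives the best possible guarantee for a prediction problem, but its definition involves a game tree of exponential size. Square loss has provided several games in which this tree collapses to a short recursion. A particularly broad family is the time series game of Koolen et al. [1]. For example, take the regret

$$
\sum_{t=1}^T\|a_t-x_t\|^2-\min_{\hat a_1,\dots,\hat a_T}\Big\{\sum_{t=1}^T\|\hat a_t-x_t\|^2+\lambda\sum_{t=1}^{T+1}\|\hat a_t-\hat a_{t-1}\|^2\Big\},\tag{1}
$$

with $\hat a_0=\hat a_{T+1}=0$, and suppose that in each round $t$ a known linear combination of $x_1,\dots,x_t$ has norm at most one. This game is solved exactly in [1], under a condition ensuring that the predictions never need to be clipped.

One might expect the condition to be a technicality. The offline problem is a linear system, the loss is strongly convex, and the feasible data form an explicit symmetric convex set. We show that the condition cannot be dropped, even if we settle for a constant multiple of the minimax regret. Under a standard worst-case complexity assumption, the best ratio to minimax that an efficient learner can guarantee lies between

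$$
\Omega\Big(\frac{\log T}{d+\log(2d)\log\log T}\Big)\qquad\text{and}\qquad O\Big(1+\frac{\log T}{d}\Big).
$$

The upper bound is attained by a linear filter. Thus the problem is hardest for scalar data, and linear filters have essentially the best approximation guarantee of any efficient method.

The lower bound requires more than hardness of computing the value, since a learner can play well without knowing the value. Nor can the constraints force an observation to encode the answer to a hard question, since the range of the next observation can be found by convex programming. Instead we arrange $k$ stages of hard questions. The environment may answer any of them falsely, but all false answers draw on one bounded budget. A learner that knows the true answers therefore has regret $O(1)$. An efficient learner cannot anticipate even truthful answers, and has regret about $k$. The main work is to enforce the budget with only about $e^{O(kd)}$ constraints.

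### 1.1 Related Work

Exact square loss strategies were found in [2, 3, 4, 1]. The regression analysis [4] needs a condition similar to that of [1]. Without its condition, the filter of [1] retains a regret bound, but that bound is not compared with the minimax regret.

In regret-optimal control with bounded total disturbance energy, linear policies are exactly optimal [5]. For per-round bounds, Didier et al. [6] use a semidefinite program with one multiplier per round, as we do. Their $2/\pi$ guarantee uses that the regret of a linear policy is a positive semidefinite form, which can fail here. Our upper bound is a causal version of the rounding arguments of [7, 8]. Logarithmic guarantees for linear batch estimators appear in [9].

Earlier computational lower bounds in online learning concern oracle models [10] or classes whose offline problem is hard [11]. Gatmiry et al. [12] approximate the minimax strategy for online linear optimization in time exponential in the dimension, and show that checking a regularizer is hard. Our lower bound applies to all efficient learners on explicit instances with an easy offline problem.

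We use the PCP theorem [13] and parallel repetition [14]. Our linear equations combine the encoding of a two-prover game as a subspace [15] with the sequence form of a game tree [16]. We also borrow a blocking argument for Rademacher sums [17], $\varepsilon$-nets [18], the minimax construction of hard distributions [19], and Ko's tournament argument [20].

**Outline** Section 2 states the results, and Section 3 analyzes the linear filter. Section 4 constructs the budget on false answers. Section 5 embeds it in the time series game and proves the lower bound. Section 6 discusses what remains open. Three standard lemmas are in Appendix A.

## 2 Protocol and Main Results

An instance consists of a $T\times T$ matrix $K\succeq0$, a scalar $\lambda\ge0$, and vectors $v_t\in\mathbb R^t$ with last entry $v_{t,t}\ne0$. In round $t$ the learner predicts $a_t\in\mathbb R^d$. The environment then reveals $x_t\in\mathbb R^d$ subject to $\|X_tv_t\|\le1$, where $X_t=[x_1\cdots x_t]$. The comparator pays its square loss plus $\lambda\sum_{s,t}K_{s,t}\hat a_s^{\mathsf T}\hat a_t$. By [1, Theorem 1], the regret is

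$$
\mathcal R=\sum_{t=1}^T\|a_t-x_t\|^2-\operatorname{tr}(X_TQX_T^{\mathsf T}),\qquad Q=I-(I+\lambda K)^{-1}.\tag{2}
$$

Let $\mathcal R^*$ be its minimax value. Playing zero until the last round and then using a random sign shows that $\mathcal R^*\ge(1-Q_{T,T})/v_{T,T}^2>0$.

**Theorem 1.** *For every instance, a semidefinite program of polynomial size gives a linear filter whose regret in dimension $d$ is at most*

$$
\Big(1+\frac1d\Big)\Big(1+2\sqrt{\frac{\ln(5Td)}d}\Big)^2\,\mathcal R^*.
$$

This factor is $O(1+(\log T)/d)$, and it tends to one when $d/\log T\to\infty$.

Call a learner *efficient* if its predictions are computed from the instance and the past data, given as rationals, by Boolean circuits of polynomial size. Random bits are allowed, in which case regret means expected regret. This includes every learner whose preprocessing and updates take polynomial time.

Our lower bound allows the penalty to be fixed in advance. Call a sequence of rational penalties $(K,\lambda)$, one for each $T$, *regular* if they have $T^{O(1)}$ bits and, for some $\tau\in(0,1]$ and all large $T$,

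$$
\lambda K\succ0,\qquad\|\lambda K\|\le T^{1/\tau},\qquad\ln\det\big(I+(\lambda K)^{-1}\big)\le T^{1-\tau}.\tag{3}
$$

The penalty in (1) is regular whenever $\lambda=T^{\Theta(1)}$ is an integer. Indeed, its matrix has eigenvalues $4\sin^2\frac{\pi j}{2(T+1)}\ge\frac{4j^2}{(T+1)^2}$, and comparison with an integral bounds the log determinant by $\pi(T+1)/(2\sqrt\lambda)$.

**Theorem 2.** *Fix a regular sequence of penalties.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no fixed dimension in which an efficient learner guarantees regret $O(\mathcal R^*)$ for all data constraints.*

*(b) Suppose that for some $\epsilon>0$ and all large $n$, satisfiability of $n$-bit formulas requires circuits of size $2^{n^\epsilon}$. Then there is $c>0$ such that the following holds with*

$$
G(T,d)=\frac{c\log T}{d+\log(2d)\log\log T}.
$$

*For every efficient learner, all large $T$, and every $d$ with $G(T,d)\ge1$, there are constraints and a feasible data sequence, both with $T^{O(1)}$ bits, on which the learner has regret at least $G(T,d)\,\mathcal R^*$. Moreover, circuits of polynomial size cannot approximate $\mathcal R^*$ within the factor $G(T,d)$.*

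For $d\ge\log\log T\cdot\log\log\log T$ the denominator of $G$ is $O(d)$, so the two theorems match.

## 3 Linear Filters

*Proof of Theorem 1.* Pad each $v_t$ with zeros to length $T$. Let $S^*$ be the minimum of $\sum_t\mu_t$ over $\mu\ge0$ and strictly lower triangular $L$ subject to

$$
(I-L)^{\mathsf T}(I-L)\preceq Q+\sum_t\mu_tv_tv_t^{\mathsf T}.\tag{4}
$$

A Schur complement makes this a semidefinite program. By (2), the filter $a_t=\sum_{s<t}L_{t,s}x_s$ has regret at most $\sum_t\mu_t\|X_Tv_t\|^2\le S^*$. It remains to bound $\mathcal R^*$ from below.

The $v_t$ form a basis, so (4) is strictly feasible. Lagrange duality gives $\Gamma\succeq0$ with $v_t^{\mathsf T}\Gamma v_t\le1$ for all $t$ and

$$
S^*=\min_L\operatorname{tr}\big((I-L)\Gamma(I-L)^{\mathsf T}\big)-\operatorname{tr}(Q\Gamma).
$$

Use Gram–Schmidt to write $\Gamma=HH^{\mathsf T}$, where $H$ is lower triangular and its column $h_t$ is zero whenever $H_{t,t}=0$. Then $S^*=\sum_tg_t$ with $g_t=H_{t,t}^2-h_t^{\mathsf T}Qh_t$. Replace each column having $g_t<0$ by zero. Afterwards $g_t\ge0$, $\sum_tg_t\ge S^*$, and $\sum_t\langle v_s,h_t\rangle^2\le1$ for every $s$.

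Let $\xi_t\sim N(0,I/d)$ be independent, and put $\rho=(1+2\sqrt{\ln(5Td)/d})^{-1}$. Set $\zeta_t=\xi_t$ if

$$
\rho\Big\|\sum_{j<t}\langle v_s,h_j\rangle\zeta_j\pm\langle v_s,h_t\rangle\xi_t\Big\|\le1\qquad\text{for all }s\text{ and both signs},
$$

and set $\zeta_t=0$ otherwise. The data $X_T=\rho\sum_t\zeta_th_t^{\mathsf T}$ are always feasible. Each $\zeta_t$ is symmetric given its predecessors. Hence every learner has expected loss at least $\rho^2H_{t,t}^2\,\mathbb E\|\zeta_t\|^2$ in round $t$, while the comparator pays $\rho^2\sum_th_t^{\mathsf T}Qh_t\,\mathbb E\|\zeta_t\|^2$ in expectation. Therefore

$$
\mathcal R^*\ge\rho^2\sum_tg_t\,\mathbb E\|\zeta_t\|^2.
$$

A first rejection requires one of $2T^2$ centered Gaussian vectors, each with covariance at most $\rho^2I/d$, to have norm above one. By Gaussian concentration this has probability at most $2T^2(5Td)^{-2}$. Since $\mathbb E\|\xi_t\|^4\le3$, Cauchy–Schwarz gives $\mathbb E\|\zeta_t\|^2\ge1-1/(2d)\ge(1+1/d)^{-1}$. $\square$

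The program has a strictly feasible point and a bound on its relevant sublevel set, both of polynomial bit length. The lower bound on $\mathcal R^*$ in Section 2 also has polynomial bit length. The ellipsoid method therefore finds a feasible solution with exponentially small relative error in polynomial time.

## 4 A Budget on False Answers

Fix $n\ge2$, $d\ge1$ and $k\ge16$. All implicit constants in this section are absolute.

### 4.1 The single-shot test

Consider a 3CNF formula with $M$ clauses, each on three distinct variables, and an integer $r\ge1$.

- A *question* $\omega\in\Omega=[M]^r$ is a tuple of clauses.
- An *answer* $\sigma\in\Sigma=(\{0,1\}^3\setminus\{0\})^r$ gives satisfying truth values to their literals.
- A *position* $\iota\in[3]^r$ selects one literal from each clause. Let $\operatorname{var}(\omega,\iota)$ be the tuple of underlying variables.

Through the selected literals, an answer *induces* values $\beta\in\{0,1\}^r$ for $\operatorname{var}(\omega,\iota)$. We use the following standard form of the PCP and parallel repetition theorems.

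**Theorem 3** ([13, 14]). *There are $\gamma>0$ and a polynomial-time map from $n$-bit formulas $\varphi$ to 3CNF formulas $\varphi'$ as above, with $M=n^{O(1)}$ depending only on $n$, such that the following holds. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, for every $r$ and all functions $\sigma(\cdot)$ and $\beta(\cdot)$, a uniform pair $(\omega,\iota)$ satisfies*

$$
\Pr\big[\sigma(\omega)\text{ induces }\beta(\operatorname{var}(\omega,\iota))\big]\le e^{-\gamma r}.
$$

Choose $r=O(\log(2d))$ so that this probability is at most $\delta=(2d)^{-6}$.

### 4.2 Repeating the test over $k$ stages

To each question history $q\in\Omega^j$, $0\le j<k$, attach two $n$-bit formulas $\varphi_{q,+}$ and $\varphi_{q,-}$. Informally, in stage $j$ a prover names $c\in\{\pm1\}$, claiming that $\varphi_{q,c}$ is satisfiable, and then answers a question about $\varphi'_{q,c}$. Its history is a word $w\in(\{\pm1\}\times\Sigma)^j$.

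We describe the prover by an array $u$ with entries in $\mathbb R^d$. It has a *mass* $m(q,w)$ for histories of each common length $j\le k$, and a *report* $y(q,w)$ for $j<k$. Let $N$ be the number of entries. Call $u$ *consistent* if it satisfies the following homogeneous linear equations for all $q,w$ of length $j<k$ and both values of $c$.

- **(C1)** For every $\omega$, $\ \sum_\sigma m(q\omega,wc\sigma)=\tfrac12\big(m(q,w)+c\,y(q,w)\big)$.
- **(C2)** For every $\beta$, the sum of $m(q\omega,wc\sigma)$ over the answers $\sigma$ inducing $\beta$ depends on $(\omega,\iota)$ only through $\operatorname{var}(\omega,\iota)$. Here the test refers to $\varphi'_{q,c}$.

Suppose that bits $b_q$ are given with each $\varphi_{q,b_q}$ satisfiable. Let $w(\emptyset)$ be empty and set $w(q\omega)=w(q)\,b_q\,\sigma$, where $\sigma$ answers $\omega$ according to the lexicographically first satisfying assignment of $\varphi'_{q,b_q}$. The scalar array

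$$
m(q,w)=\mathbf 1\{w=w(q)\},\qquad y(q,w)=b_q\,m(q,w)
$$

is consistent. We call it *honest*.

Call a pair of formulas *decisive* if exactly one is satisfiable. If all pairs are decisive, they determine the bits $b_q$, and we measure false reporting by

$$
\mathcal E(u)=\sum_{j<k}|\Omega|^{-j}\sum_{q\in\Omega^j}\sum_w\|y(q,w)-b_q\,m(q,w)\|^2.
$$

A linear functional on $\mathbb R^N$ acts on vector arrays componentwise.

**Theorem 4.** *There is a family $F_0$ of functionals with coefficients in $\{0,\pm1\}$, independent of the formulas, such that*

$$
\log(N+|F_0|)=O\big(k(d+\log(2d)\log n)\big).
$$

*Every honest array satisfies $|f(u)|\le1$ for all $f\in F_0$. If all pairs are decisive, every consistent array satisfies*

$$
\mathcal E(u)\le O(1)\cdot\max_{f\in F_0}\|f(u)\|^2.
$$

The last constant depends on neither $k$ nor $d$. The rest of this section proves the theorem.

### 4.3 The functionals

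Fix a full question history $q\in\Omega^k$ and a position for each stage. These define a tree whose leaves are the words of length $k$. Below each word $w$ of length $j<k$ there are three layers:

1. two *claim nodes* $wc$, which belong to stage $j$;
2. below each claim node, $2^r$ *classes*, which group the answers by the truth values of the selected literals;
3. below each class, the words $wc\sigma$ with $\sigma$ in that class.

The tree does not depend on the formulas. Given the formulas, the classes of a claim node correspond bijectively to the induced values $\beta$.

For a node $z$, let $m(z)$ be the sum of the masses $m(q,w)$ of the leaves below it. For a set $E$ of classes, let $m(E)$ be their total mass. A labeling $f$ of the leaves by $\{0,\pm1\}$ defines the functional $f(u)=\sum_wf(w)m(q,w)$. An honest array has exactly one nonzero leaf, so $|f(u)|\le1$ for every labeling.

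We use two kinds of random labeling.

- **Layer labelings.** Fix a layer and give its nodes independent uniform signs. Each leaf inherits the sign of its ancestor in that layer.
- **Stopping labelings.** Fix a nonempty set $J$ of stages. Mark each claim node in these stages with probability $1/(2|J|)$. Give every claim node a uniform sign, and declare every class open or closed with equal probability. All choices are independent. A leaf receives the sign of the first marked node that its path leaves through a closed class, or zero if there is none.

Put $\ell=kd$. Apply the sampling lemma (Lemma 9) with $p=e^{-4\ell}$ to each tree, each layer and each $J$, and let $F_0$ be the union of the resulting families. There are $(3M)^{rk}$ trees, each with $(2\cdot7^r)^k$ leaves and at most $2^k+3k$ random labelings. This gives the size bound in Theorem 4.

By homogeneity we may now assume that $\|f(u)\|\le1$ on $F_0$. Lemma 9 then gives, for each of our random labelings,

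$$
\mathbb E\big[\|f(u)\|^2\mid A\big]\le2\qquad\text{whenever }\Pr(A)\ge e^{-4\ell}.\tag{5}
$$

Set $\alpha_0=16\sqrt d/\ell$ and $\alpha_1=1/\sqrt d$. Note that $\alpha_0\le\alpha_1$ and $k\ell\alpha_0^2=256$.

**Lemma 5.** *The following hold in every tree.*

*(a) In each layer, $\sum_z\|m(z)\|^2\le2$.*

*(b) In each layer, the nodes with $\|m(z)\|<\alpha_0$ contribute at most $2\ell\alpha_0^2$ to this sum.*

*(c) Let $S$ be a set of claim nodes from at most $g$ stages, with $|S|\ln(32g)\le4\ell$. For $z\in S$, let $E_z$ be a set of classes of $z$ that includes every class of $z$ with a descendant in $S$. Suppose that $\sum_z|E_z|\le2|S|$. Then the vectors $\Delta_z=m(z)-m(E_z)$ satisfy*

$$
\sum_{z\in S}\|\Delta_z\|^2\le8\qquad\text{and}\qquad\sum_{z\in S}\|\Delta_z\|\le5\sqrt d.
$$

*Proof.* Part (a) is (5) for a layer labeling, without conditioning.

If (b) fails, we can greedily form $\ell$ disjoint groups of nodes, each with total squared mass in $[\alpha_0^2,2\alpha_0^2)$. Let $Z_i$ be the signed sum over group $i$ in the layer labeling. For a unit vector $\theta$, condition on $\langle\theta,Z_i\rangle\ge0$ for all $i$. The $Z_i$ are independent and symmetric, so this event has probability at least $2^{-\ell}$, and (5) yields

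$$
\tfrac12\sum_i\mathbb E|\langle\theta,Z_i\rangle|\le\sqrt2.
$$

Average over $\theta\in\{\pm d^{-1/2}\}^d$ and apply both parts of Lemma 8. The left side is at least $\ell\alpha_0/(6\sqrt d)=8/3$, a contradiction.

For (c), let $J$ be the set of stages that $S$ meets, and fix signs $\varepsilon_z$. In the stopping labeling, let $A$ be the event that

- each $z\in S$ is marked and has sign $\varepsilon_z$;
- every class in every $E_z$ is open;
- every claim node outside $S$ with a descendant in $S$ is unmarked.

Then

$$
\Pr(A)\ge(4|J|)^{-|S|}\,2^{-2|S|}\Big(1-\frac1{2|J|}\Big)^{|J||S|}\ge(32g)^{-|S|}\ge e^{-4\ell}.
$$

Define the *cell* of $z\in S$ as the set of leaves below $z$ but not below $E_z$. The cells are disjoint. Given $A$, the path to a leaf in the cell of $z$ cannot stop above $z$, and it stops at $z$ with probability $1/2$. Any later stop is at a node outside $S$, whose sign is still uniform. This leaf therefore has expected label $\varepsilon_z/2$. A leaf in no cell cannot stop in $S$, so it has expected label zero.

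Hence $\mathbb E[f(u)\mid A]=\frac12\sum_z\varepsilon_z\Delta_z$, and (5) gives $\|\sum_z\varepsilon_z\Delta_z\|\le\sqrt8$ for all signs. Averaging the square over signs gives the first bound. Choosing the signs of $\langle\theta,\Delta_z\rangle$ gives $\sum_z|\langle\theta,\Delta_z\rangle|\le\sqrt8$, and Lemma 8 gives the second. $\square$

### 4.4 Bounding the false mass

Assume now that all pairs are decisive and $u$ is consistent. Draw the tree by choosing all questions and positions uniformly. Call a claim node $wc$ of stage $j$ *false* if $c\ne b_{q_{1:j}}$. By (C1), its mass is $\frac12(m(q_{1:j},w)+c\,y(q_{1:j},w))$, so

$$
\mathcal E(u)=4\,\mathbb E\sum_{z\text{ false}}\|m(z)\|^2.\tag{6}
$$

Let $H_\alpha$ be the set of false nodes with $\|m(z)\|\ge\alpha$. It does not depend on the positions. Whether a node $z$ belongs to it depends only on the questions before the stage of $z$.

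We use Theorem 3 as follows. Fix a false node $z$, and condition on all randomness except the question and position $(\omega,\iota)$ of its own stage. Rank its classes by the norm of their mass, breaking ties by $\beta$. By (C2), the value $\beta$ of each rank is a function of $\operatorname{var}(\omega,\iota)$. A union bound therefore gives:

> **(S)** If a list of at most $s$ answers is chosen as a function of $\omega$, then with probability at least $1-sL\delta$ none of them lies in the $L$ top-ranked classes of $z$.

This lets us cut the descendants of a false node away from it while retaining much of its mass.

**Lemma 6.** *For $\alpha_0\le\alpha\le1$,*

$$
\mathbb E|H_\alpha|\le\frac{64\sqrt d}{\alpha}+8k\ell\Big(\frac{\alpha_0}{\alpha}\Big)^3.
$$

*Proof.* View $H_\alpha$ as a forest under the ancestor relation. At least half its nodes have at most one child in this forest. Call a node *good* if it has no child, or if it has one child and that child does not lie below its top-ranked class. By (S) with $s=L=1$, the expected number of good nodes is at least $(\frac12-\delta)\mathbb E|H_\alpha|\ge\frac14\mathbb E|H_\alpha|$.

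For each good $z$ we find a set $E_z$ of at most two classes, covering all its descendants in $H_\alpha$, such that $\|\Delta_z\|\ge\alpha/3$. If $z$ has no child, take $E_z=\emptyset$. Otherwise let $B$ be the class above its child and let $B^*\ne B$ be its top-ranked class. If both $\{B\}$ and $\{B,B^*\}$ failed, we would have $\|m(B)\|\le\|m(B^*)\|<2\alpha/3$. Then $\|m(z)\|\le\|m(z)-m(B)\|+\|m(B)\|<\alpha$, a contradiction.

Now put

$$
\nu=\alpha/\alpha_0,\qquad s=\lfloor15\sqrt d/\alpha\rfloor+1,\qquad g=\min\{k,\lfloor\nu^2\rfloor\}.
$$

We have $s\le16\sqrt d/\alpha=\ell/\nu$ and $\ln(32g)\le4\nu$. If some $g$ stages contained $s$ good nodes, Lemma 5(c) would give $s\alpha/3\le5\sqrt d$, contradicting the choice of $s$. The $g$ fullest stages contain at least a fraction $g/k$ of the good nodes. So in every tree the number of good nodes is at most

$$
\frac{sk}g\le s+\frac{2sk}{\nu^2}\le\frac{16\sqrt d}\alpha+\frac{2k\ell}{\nu^3}.\qquad\square
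$$

*Proof of Theorem 4.* It remains to bound the sum in (6). We split it into three ranges.

*Small masses.* By Lemma 5(b), false nodes with $\|m(z)\|<\alpha_0$ contribute at most $2k\ell\alpha_0^2=512$.

*Intermediate masses.* By Lemma 6, those with $\alpha_0\le\|m(z)\|<\alpha_1$ contribute in expectation at most

$$
\alpha_0^2\,\mathbb E|H_{\alpha_0}|+\int_{\alpha_0}^{\alpha_1}2\alpha\,\mathbb E|H_\alpha|\,\mathrm d\alpha=O\big(\sqrt d\,\alpha_1+k\ell\alpha_0^2\big)=O(1).
$$

*Large masses.* Let $H=H_{\alpha_1}$. Lemma 6 gives $\mathbb E|H|=O(d)$. Partition $H$ into $\lceil|H|/d\rceil$ groups of size at most $d$, by a rule that ignores the positions. For $z$ in a group $S$, let $E_z$ consist of the classes of $z$ with a descendant in $S$. Each such class lies above a member of $S$ whose nearest proper ancestor in $S$ is $z$, so $\sum_{z\in S}|E_z|\le|S|$. Since $d\ln(32k)\le4\ell$, Lemma 5(c) applies to each group. Thus

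$$
\sum_{z\in H}\|m(z)\|^2\le16\lceil|H|/d\rceil+2\sum_{z\in H}\|m(E_z)\|^2.\tag{7}
$$

The set $E_z$ consists of the classes of at most $d$ answers, and these answers do not depend on the positions. By (S), given $z\in H$, the set $E_z$ avoids the $d^3$ top-ranked classes except with probability $d^4\delta\le d^{-2}$.

By Lemma 5(a), every lower-ranked class has squared mass at most $2/d^3$, so avoidance implies $\|m(E_z)\|^2\le2/d$. In all cases $\|m(E_z)\|^2\le2d$, by Lemma 5(a) and Cauchy–Schwarz. The conditional expectation of $\|m(E_z)\|^2$ is therefore at most $4/d$. The right side of (7) has expectation $O(1+\mathbb E|H|/d)=O(1)$. $\square$

## 5 Hardness of Time Series Prediction

### 5.1 Embedding

We first remove the consistency requirement. Let $\Pi$ be the orthogonal projection onto the consistent arrays. It is rational and can be computed from the formulas in time polynomial in $N$ and $n$. Let $F$ list the functionals $f\circ\Pi$ for $f\in F_0$, together with the $N$ functionals $u\mapsto N(u-\Pi u)_i$. Write $\|u\|_F=\max_{f\in F}\|f(u)\|$.

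Honest arrays have $\|u\|_F\le1$. For decisive pairs and any array,

$$
\mathcal E(u)\le2\mathcal E(\Pi u)+2\mathcal E(u-\Pi u)\le C_0\|u\|_F^2\tag{8}
$$

with an absolute constant $C_0$, because $\mathcal E(u-\Pi u)\le4\|u\|_F^2$.

Next we diagonalize the regret. Factor $Q^{-1}=I+(\lambda K)^{-1}=UDU^{\mathsf T}$, with $U$ unit lower triangular and $D$ diagonal. Put

$$
\kappa_t=1-1/D_{t,t},\qquad e_t=\sum_{s\le t}(U^{-1})_{t,s}x_s,\qquad p_t=a_t-(x_t-e_t).
$$

The vector $x_t-e_t$ is known before round $t$, so choosing $a_t$ is equivalent to choosing $p_t$. By (2),

$$
\mathcal R=\sum_t\Big(\|p_t-e_t\|^2-(1-\kappa_t)\|e_t\|^2\Big).\tag{9}
$$

Each pivot $D_{t,t}$ is at least the least eigenvalue of $Q^{-1}$, and $\kappa_t\le\ln D_{t,t}$. Hence (3) gives $\kappa_t\ge(1+T^{1/\tau})^{-1}$ and $\sum_t\kappa_t\le T^{1-\tau}$. At least $T/2$ rounds therefore have $\kappa_t\le2T^{-\tau}$. Call them *quiet*.

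Assume that $N+|F|\le T^\tau/2$, which also implies $2T^{-\tau}\le1/2$. Order the entries of $u$ by history length, with masses before reports at each length. Fix an integer constant $\Lambda\ge4\sqrt{C_0}$, and define the constraints as follows.

- **Data rounds.** The first $N$ quiet rounds reveal the array through $e_t=\theta_iu_i$, with constraint $\|u_i\|\le1$. For a mass, $\theta_i=1/T$. For a report of stage $j$, $\theta_i$ is the power of two with $|\Omega|^{-j}\le\kappa_t\theta_i^2<4|\Omega|^{-j}$.
- **Check rounds.** The next $|F|$ quiet rounds have constraints $\|f(u)-e_t/\Lambda\|\le1$, one for each $f\in F$.
- **Idle rounds.** All other rounds have constraint $\|Te_t\|\le1$.

Each constraint has the form $\|X_tv_t\|\le1$, with $v_{t,t}\ne0$ and $T^{O(1)}$ bits.

An honest array defines a feasible data sequence: place its entries in the first coordinate of $\mathbb R^d$, and take $e_t=0$ in check and idle rounds. On this sequence, consider the round that reveals $y(q,w(q))=b_q$. Write $\theta_q$ for its scale, and $o_q$ for the first coordinate of $p_t/\theta_q$, clipped to $[-1,1]$.

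**Lemma 7.** *(a) If all pairs are decisive, then $\mathcal R^*\le C_1$ for an absolute constant $C_1$.*

*(b) On an honest sequence, every learner has*

$$
\mathcal R\ge k-1-2\sum_q\theta_q^2\,b_qo_q.
$$

*Proof.* For (a) we give a learner that knows the bits $b_q$. In mass and idle rounds it plays $p_t=0$. These rounds contribute at most $1$ to (9) in total.

For a report $y=y(q,w)$ it plays $p_t=\kappa_t\theta_i\hat y$, where $\hat y=b_qm(q,w)$ is already known. The contribution is

$$
\kappa_t\theta_i^2\big(\kappa_t\|\hat y\|^2-2\langle\hat y,y\rangle+\|y\|^2\big)\le\kappa_t\theta_i^2\|y-\hat y\|^2.
$$

By (8), the reports together contribute at most $4\mathcal E(u)\le4C_0\|u\|_F^2$.

In a check round, $e_t$ lies in the ball of radius $\Lambda$ around $\Lambda f(u)$. The learner plays the point $p_t$ of this ball nearest the origin, so $\|p_t\|=\Lambda(\|f(u)\|-1)_+$. Then $\|e_t\|^2\ge\|p_t\|^2+\|e_t-p_t\|^2$ and $\|e_t-p_t\|\le2\Lambda$. The round contributes at most $4\kappa_t\Lambda^2-\frac12\|p_t\|^2$. The $\kappa_t$ of the check rounds sum to at most one, so

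$$
\mathcal R\le1+4C_0\|u\|_F^2+4\Lambda^2-\tfrac12\Lambda^2(\|u\|_F-1)_+^2\le1+8C_0+4\Lambda^2.
$$

The last step uses $s^2\le2+2(s-1)_+^2$ for $s\ge0$, and $\Lambda^2\ge16C_0$.

For (b), rounds with $e_t=0$ contribute nonnegatively, and each mass round contributes at least $-T^{-2}$. For $q\in\Omega^j$, the round revealing $b_q$ contributes at least

$$
\theta_q^2\big((o_q-b_q)^2-1+\kappa_t\big)\ge|\Omega|^{-j}-2\theta_q^2b_qo_q.
$$

The terms $|\Omega|^{-j}$ sum to one in each of the $k$ stages. $\square$

### 5.2 Lower Bound

*Proof of Theorem 2.* Fix an efficient learner and parameters with $N+|F|\le T^\tau/2$ and $d\le T$. Let $\mathcal D$ be a distribution on decisive pairs. Draw the pairs at all histories independently from $\mathcal D$, and run the learner on the resulting instance and its honest sequence.

Fix a history $q$, and condition on the other pairs and on the learner's random bits. This fixes $w(q)$, the round revealing $b_q$, its scale $\theta_q$, and all data before that round. Indeed, earlier masses depend only on pairs at shorter histories, and earlier reports $y(q,w)$ at the same history are zero.

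We may hardwire these data, the other pairs, the penalty and $F_0$. The constraints can then be computed from the pair at $q$ in time $T^{O(1)}$. Thus $o_q$ is the output of a circuit of size $s=T^{O(1)}$ whose only input is that pair.

Put $\eta=1/(8T(1+T^{1/\tau}))$. By Lemma 10, either satisfiability of $n$-bit formulas has circuits of size $T^{O(1)}$, or we can choose $\mathcal D$ so that every such circuit has $\mathbb E[b_qo_q]\le\eta$. There are at most $T$ histories, and $\theta_q^2\le4(1+T^{1/\tau})$. In the second case Lemma 7(b) therefore gives $\mathbb E\mathcal R\ge k-2$. Together with Lemma 7(a), this shows that one of the following holds:

1. satisfiability of $n$-bit formulas has circuits of size $T^{O(1)}$;
2. on some instance and feasible sequence, the learner has regret at least $\frac{k-2}{C_1}\mathcal R^*$.

For (a), fix $d$ and an arbitrarily large constant $k$. By Theorem 4 we may take $T=n^{O(1)}$. A learner with a constant ratio rules out the second alternative, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

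For (b), take $n=\lceil(\log T)^{2/\epsilon}\rceil$. Then $2^{n^\epsilon}$ exceeds every polynomial in $T$, which rules out the first alternative for large $T$. For a small enough constant $c'>0$, Theorem 4 permits

$$
k=\Big\lfloor\frac{c'\log T}{d+\log(2d)\log\log T}\Big\rfloor.
$$

Choose $c$ small enough that $G(T,d)\ge1$ implies $d\le T$, $k\ge16$ and $k-2\ge C_1G(T,d)$. This proves the regret bound.

Finally, given a formula $\varphi$, attach to every history the pair consisting of $\varphi$ and a fixed satisfiable formula. If $\varphi$ is unsatisfiable, then $\mathcal R^*\le C_1$. If it is satisfiable, the environment can play honestly with independent uniform bits $b_q$, and Lemma 7(b) gives $\mathcal R^*\ge k-1>C_1G(T,d)$. An approximation of $\mathcal R^*$ within the factor $G(T,d)$ would therefore decide satisfiability with circuits of size $T^{O(1)}$. $\square$

## 6 Discussion

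We have located the dimension at which approximately minimax time series prediction becomes tractable. When $d$ grows faster than $\log T$, a linear filter is asymptotically minimax. When $d=o(\log T)$, under the assumption of Theorem 2(b), every efficient learner loses an unbounded factor on some instances. The obstacle is purely computational: on our instances a simple strategy has bounded regret, but its coefficients encode answers to satisfiability problems.

Two questions remain. For scalar data our bounds differ by a factor $\log\log T$, which arises because every stage multiplies the number of histories by the number of test questions. Also, our hard constraints vary with time and have long memory, and our constants are large. The lower bound does not cover a fixed difference filter, or any other time-invariant constraint. We do not know whether time invariance alone makes a constant factor attainable.

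## A Technical Lemmas

**Lemma 8** (Khintchine's inequality). *For vectors $z_i$ and independent uniform signs $\xi_i$, we have $\mathbb E\|\sum_i\xi_iz_i\|\ge(\frac13\sum_i\|z_i\|^2)^{1/2}$. In particular, for $\theta$ uniform on $\{\pm d^{-1/2}\}^d$, we have $\mathbb E|\langle\theta,z\rangle|\ge\|z\|/\sqrt{3d}$.*

*Proof.* Let $Z=\|\sum_i\xi_iz_i\|$. Expanding gives $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb EZ)^2\,\mathbb EZ^4$. $\square$

**Lemma 9** (Sampling). *Let $f$ be a random element of $\{0,\pm1\}^P$ and let $p\in(0,1]$. There is a set $\mathcal F\subseteq\{0,\pm1\}^P$ of size $(2P/p)^{O(1)}$ with the following property. If an array $u$ of $P$ vectors has $\|f'(u)\|\le1$ for all $f'\in\mathcal F$, then $\mathbb E[\|f(u)\|^2\mid A]\le2$ for every event $A$ of probability at least $p$.*

*Proof.* The sets $\{f':\|f'(u)\|^2>1\}$ are halfspaces in the products $f'_if'_j$, so they form a class of VC dimension $V\le P^2+1$. By the $\varepsilon$-net theorem [18], some set of $O((V/\varepsilon)\log(2V/\varepsilon))$ points meets every member of this class with probability above $\varepsilon$. Take $\varepsilon=p/P^2$, and add the $P$ coordinate functionals to form $\mathcal F$. The hypothesis then implies $\Pr(\|f(u)\|>1)\le\varepsilon$, and $\|f(u)\|\le P$ always. The conditional expectation is at most $1+P^2\varepsilon/p=2$. $\square$

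**Lemma 10** (Hard pairs; cf. [19, 20]). *For a decisive pair of $n$-bit formulas, let $b$ be the index of its satisfiable member. Suppose that for every distribution on decisive pairs, some circuit of size at most $s$ with rational output $o\in[-1,1]$ has $\mathbb E[bo]\ge\eta$. Then satisfiability of $n$-bit formulas has a circuit of size polynomial in $s$, $n$ and $1/\eta$.*

*Proof.* By the minimax theorem, some distribution on these circuits has $\mathbb E[bo]\ge\eta$ on every decisive pair. There are at most $4^n$ pairs. By Hoeffding's inequality and a union bound, there are $O(n/\eta^2)$ circuits the sign of whose sum equals $b$ on all of them.

Apply this rule to any two distinct formulas, presented in lexicographic order, and say that the selected one *beats* the other. Every nonempty set of satisfiable formulas has a member that is beaten by at least half of the others. Starting from all satisfiable formulas, repeatedly record such a member, and remove it along with those that beat it. This ends after at most $n+1$ steps.

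Every satisfiable formula equals or beats a recorded one. No unsatisfiable formula does, because the rule is correct on decisive pairs. Hardwiring the recorded formulas gives the required circuit. $\square$
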